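# A Short Proof of the Success Bound for Dominant Frequency Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short proof of the main theorem of "Fast Compressive Sensing Based on Dominant Frequency Estimation." The theorem concerns a real signal bounded by 1 in absolute value and sampled uniformly without replacement. It gives a lower bound on the probability that two Discrete Cosine Transform (DCT) coefficients keep their order when computed from the samples alone. We obtain the same bound, for any two orthonormal rows, by expanding one square and applying the Cauchy–Schwarz inequality once. The Chebyshev–Cantelli inequality, the covariance formula for sampling without replacement, and the estimate of the population variance all drop out.**

***Index Terms*—Compressed sensing, Frequency estimation, Discrete cosine transforms, Sampling without replacement, Second moment method**

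## I. Introduction

A sensor that reports only a dominant frequency, such as a heart rate, may not need to reconstruct its signal. The system in [1] evaluates the DCT on a random subset of the samples and skips reconstruction when one peak clearly stands out. Its theoretical support is Theorem 1 of that paper, which bounds the probability that the larger of two coefficients is still the larger after sampling.

The proof in [1] works with deviations from the mean. It invokes the Chebyshev–Cantelli inequality, quotes the covariance of two draws without replacement, derives the variance of the sample sum, bounds the population variance, and combines the results. We know of no other published proof of this theorem.

In this note, we observe that the centering is unnecessary. The denominator in Cantelli's bound is the variance plus the squared mean, so the mean is subtracted only to be added back. The uncentered second moment can be written down directly from the probability that two given positions are sampled. The resulting proof has two displayed lines, loses nothing in the bound, and uses no outside result except Cauchy–Schwarz.

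Section II reviews the related work. Section III states the model, proves the theorem, and examines the sampling assumption. Section IV gives an optional extension to a growing sample and compares the two proofs.

## II. Background And Related Works

### A. Partially Computed Transforms

A partial transform is the ordinary transform with the missing samples set to zero. Each of its coefficients is therefore a sum over a random subset of a fixed list of numbers. Besides [1], such coefficients are analyzed through their mean and variance in [2], in the Fourier setting.

### B. Sums over Random Subsets

The tools below are classical. Bounding the probability of positivity by Cauchy–Schwarz is the second moment method, associated with Paley and Zygmund [3]. For a variable with positive mean, it gives the same bound as Cantelli's inequality [4] at the threshold zero. Computing moments from the inclusion probabilities of single positions and pairs is standard in survey sampling [5]. Our contribution is the shorter derivation, and we claim no new inequality.

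Moment arguments for random $k$-term sums also appear in the recent proofs of the Manickam–Miklós–Singhi conjecture [6], [7]. These show that, for $N\ge4k$, a list of $N$ reals with nonnegative total has a nonnegative sum on at least a fraction $k/N$ of its $k$-subsets. That guarantee does not improve with the size of the total, and we do not use it.

## III. Theory

### A. Signal Model

Let $N\ge2$ and $1\le k\le N$. We use the following notation.

- $x_0,\dots,x_{N-1}\in[-1,1]$ are the time-domain samples.
- $a,b\in\mathbb R^N$ are orthonormal vectors, for example two distinct rows of the orthonormal DCT matrix.
- $K$ is a uniformly random $k$-element subset of $\{0,\dots,N-1\}$.
- $X=\sum_i a_ix_i$ and $Y=\sum_i b_ix_i$ are the full coefficients.
- $X_K=\sum_{i\in K}a_ix_i$ and $Y_K=\sum_{i\in K}b_ix_i$ are the partial coefficients.

A given position lies in $K$ with probability $p$, and two distinct positions both lie in $K$ with probability $ps$, where

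$$p=\frac kN,\qquad s=\frac{k-1}{N-1}\in[0,1].$$

### B. Dominant Frequency Estimator

The following is Theorem 1 of [1]. We write $k$ for the sample size throughout and do not need the assumption $k\ll N$ made there.

**Theorem 1.** *In the model of Section III-A, if $X-Y=M>0$, then*

$$\Pr(X_K>Y_K)\ \ge\ \frac{M^2}{\dfrac{N-k}{N-1}\,\dfrac{2N-M^2}{k}+M^2}\ =\ \frac{pM^2}{sM^2+2(1-s)}.\tag{1}$$

The two fractions are equal: multiply the numerator and denominator of the first by $p$, and use $\frac{N-k}{N-1}=1-s$ and $k-1+s=Ns$.

*Proof.* Put $z_i=(a_i-b_i)x_i$ and $S=\sum_{i\in K}z_i=X_K-Y_K$. Then $\sum_i z_i=M$ and $Q:=\sum_i z_i^2\le\|a-b\|^2=2$. The cross terms $z_iz_j$ with $i\ne j$ add up to $M^2-Q$, so expanding $S^2$ gives

$$E[S^2]=pQ+ps\,(M^2-Q)\ \le\ p\,\big(sM^2+2(1-s)\big).\tag{2}$$

Let $G$ be the event $S>0$. Discarding the outcomes outside $G$ cannot lower the mean of $S$, so by Cauchy–Schwarz,

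$$pM=E[S]\ \le\ E[S\,\mathbf 1_G]\ \le\ \sqrt{E[S^2]\,\Pr(G)}.\tag{3}$$

Squaring (3) and inserting (2) gives (1). □

The proof also shows that (1) can hold with equality for orthonormal rows. For $k<N$, take $z=d\,(1-k,1,\dots,1)$, with $d>0$ chosen so that $Q=2$. Then $M=d(N-k)>0$, and $S$ takes only the values $0$ and $kd$. Every inequality in (2) and (3) is therefore an equality. This $z$ arises from $x=(1,\dots,1)$, $a=(w+z)/2$ and $b=(w-z)/2$, where $w\perp z$ and $\|w\|^2=2$. These rows are orthonormal, though in general they are not DCT rows.

### C. The Role of Randomness

The proof uses the distribution of $K$ only through $p$ and $ps$. The second form of (1) thus holds for any sampling scheme in which every position has probability $p>0$ and every pair has probability $ps$. The sample size may even be random. For example, independent sampling has $s=p$.

The condition on pairs cannot simply be dropped, even for the DCT. Let $m\ge2$ divide $N$, and let $K$ be a uniformly random residue class modulo $m$. Each position is still sampled with probability $p=1/m$. Two distinct DCT rows satisfy $|a_i-b_i|\le\sqrt{8/N}$ and $\|a-b\|^2=2$, so $\sum_i|a_i-b_i|\ge\sqrt{N/2}$.

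Choose a class that carries at least $1/m$ of this sum. Set $x_i=\operatorname{sign}(a_i-b_i)$ on that class and $x_i=0$ elsewhere. Then $M^2\ge N/(2m^2)$, but $X_K>Y_K$ has probability exactly $1/m$. With $k=N/m$ we have $s\le p$, so the right side of (1) is at least $pM^2/(pM^2+2)$. This tends to 1 as $N$ grows with $m$ fixed.

## IV. Design Example

### A. A Growing Sample

For the heart-rate monitor of [1], take $N=1024$ and $M=9$. Table I lists the bound (1), rounded down.

TABLE I: Guaranteed probability that $X_K>Y_K$

| Samples $k$ | 128 | 192 | 256 |
|---|---|---|---|
| Lower bound | 0.857 | 0.906 | 0.933 |

The same guarantees cover all larger sample sizes simultaneously if the samples are added in random order. This also follows from Marshall's one-sided maximal inequality [8] and the reverse martingale of sample means used by Serfling [9]. We borrow their ideas to derive it directly from (3).

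**Theorem 2.** *Under the assumptions of Theorem 1, let $\pi_1,\dots,\pi_N$ be a uniformly random ordering of the positions, and let $K_j=\{\pi_1,\dots,\pi_j\}$. The probability that $X_{K_j}>Y_{K_j}$ for every $j$ with $k\le j\le N$ is at least the right side of (1).*

*Proof.* Write $S_j=X_{K_j}-Y_{K_j}$, and now let $G$ be the event that $S_j>0$ for all $j\ge k$. The proof of Theorem 1 applies to $S=S_k$ once we know that $E[S_k\mathbf 1_{G^c}]\le0$.

Split $G^c$ according to the largest $j\ge k$ with $S_j\le0$. The part with index $j$ is determined by $\pi_{j+1},\dots,\pi_N$, as are $K_j$ and $S_j$. Given these positions, $K_k$ is a uniform $k$-subset of $K_j$. On that part, the conditional mean of $S_k$ is therefore $(k/j)S_j\le0$. Summing over the parts gives the required inequality. □

### B. Discussion

Table II compares the two proofs of Theorem 1. Both rest on two moments and on orthonormality. The saving comes from never centering.

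TABLE II: Steps in the two proofs

| Step | Proof in [1] | This proof |
|---|---|---|
| Passing from moments to a probability | Chebyshev–Cantelli, cited | Line (3) |
| Covariance of two draws | Quoted | Not needed |
| Moment of the sample sum | Variance, derived from the covariance | Line (2) |
| Population variance | Expanded and bounded | Not needed |
| Orthonormality | Used | Used |

As in [1], the theorem compares two fixed, signed coefficients. It does not by itself bound the probability of finding the largest magnitude among all frequency bins.

## V. Conclusions

We have proved the success bound of [1] at full strength, for a signal in $[-1,1]^N$, two orthonormal rows, and uniform sampling without replacement. The argument consists of one expansion of a square and one application of Cauchy–Schwarz. With one further conditioning step, the same bound holds simultaneously as the sample grows in random order.

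## References

[1] *Fast Compressive Sensing Based on Dominant Frequency Estimation*, Section III-B, Theorem 1.

[2] L. Stanković and I. Stanković. Reconstruction of sparse and nonsparse signals from a reduced set of samples. arXiv:1512.01812, 2015.

[3] R. E. A. C. Paley and A. Zygmund. On some series of functions, (3). *Proceedings of the Cambridge Philosophical Society*, 28:190–205, 1932.

[4] F. P. Cantelli. Sui confini della probabilità. In *Atti del Congresso Internazionale dei Matematici*, Bologna, 1928.

[5] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47(260):663–685, 1952.

[6] L. Fan and Y. Chen. A proof of the Manickam–Miklós–Singhi conjecture. arXiv:2611.41040, 2026.

[7] J. Wen and B. Lv. Counting nonnegative $k$-sums: The Manickam–Miklós–Singhi conjecture and beyond. arXiv:2612.12625, 2026.

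[8] A. W. Marshall. A one-sided analog of Kolmogorov's inequality. *Annals of Mathematical Statistics*, 31(2):483–487, 1960.

[9] R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Annals of Statistics*, 2(1):39–48, 1974.
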